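# Inferring the total entropy production of a nonequilibrium Ising model with hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a random fraction of the spins of a large kinetic Ising network determines the entropy production of the whole network. The $N$ spins are updated synchronously. Their couplings are unknown and arbitrary apart from a bound on the spectral norm, and the external fields are constant with bounded mean square. Each spin is recorded with a known, fixed probability $\rho>0$ and is otherwise hidden throughout. For any fixed accuracy and large known $N$, a polynomial-time estimator uses one recording of order $N$ steps to find the entropy production per spin along the full trajectory, hidden spins included. Stationarity, mixing, weak coupling and randomness of the couplings are not assumed. With order $N\log N$ steps, the mean square and the reciprocity of the couplings can also be estimated. The constants are very large and not explicit.

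## I. Introduction

The kinetic Ising model is a standard setting for reconstructing a network from its activity. When every spin is recorded, the couplings follow from a convex fit or from mean-field formulas [1]. Asymmetric couplings drive the model out of equilibrium. Its entropy production has been calculated for random couplings [2] and has served as a benchmark for measuring irreversibility in the brain [3].

Real recordings cover only part of a network. Dunn and Roudi [4] derived mean-field learning rules for this situation. They found that learning the hidden-to-hidden couplings becomes unstable when the hidden part is large, and proposed averaging over those couplings with a prior. Related work developed other approximations, replica predictions and corrections for sampling bias [5–8], mainly for weak or random couplings. For entropy production, partial data generally yield lower bounds [9–11], with equality in special situations where the cycles of the dynamics can be resolved [12]. The gap can be large: in the example of Sec. V, a fraction $\rho$ of the spins displays only a fraction $\rho^2$ of the total.

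In this paper we prove that the missing part can be inferred. The only disorder we use is the random choice of the recorded spins. The result therefore covers sparse, dense, structured and glassy networks alike, provided that the spectral norm of the couplings and the mean square external field are bounded. We know of no earlier guarantee of this generality.

In what follows, we first describe an iteration that reconstructs local fields from complete data in a number of steps independent of $N$. We then show how to carry out each step on a random sample of spins. Linear steps need only inverse probability weights [13]. Nonlinear steps are the difficulty, because the sampling noise in a local field does not vanish as $N$ grows and may have heavy tails. We remove the resulting bias by a Taylor expansion followed by an analytic continuation that is uniform in the data.

Several earlier ideas enter this construction. Subsampling has been corrected for the branching ratio of a network [14], and spectra have been estimated from unbiased polynomial statistics [15]. Taylor expansion with independent samples is a classical way to reduce bias [16]. Extrapolation to zero noise goes back to Ref. [17], and bounds on holomorphic functions were used to undo erasures in Ref. [18]. What is new here is a correction that needs only a second moment, can be iterated, and gives self-averaging results from a single set of recorded spins.

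## II. Formulation of the problem

Let $x(t)\in\{\pm1\}^N$, $t=0,\dots,T+1$, evolve by

$$
p[x(t+1)\mid x(t)]=\prod_{i=1}^N\frac{e^{x_i(t+1)g_i(t)}}{2\cosh g_i(t)},\qquad g(t)=Jx(t)+h. \tag{1}
$$

We assume that, for a known constant $\lambda$,

$$
\|J\|_{\rm op}\le\lambda,\qquad \sum_i h_i^2\le\lambda^2N. \tag{2}
$$

In particular, $\sum_i g_i(t)^2\le4\lambda^2N$ at every time. The constant may be large. Gaussian couplings of variance $J_1^2/N$, as in Ref. [4], satisfy the norm bound with high probability for any $\lambda>2J_1$.

Each site belongs to the observed set $V$ with probability $\rho$, independently of the other sites and of the dynamics. The data are $N$ and the trajectories of the spins in $V$.

We ask two questions. How irreversible is the whole network? How strong and how reciprocal are its couplings?

The entropy production per step along the trajectory is

$$
\Sigma_T=\frac1T\sum_{t=1}^T\log\frac{p[x(t+1)\mid x(t)]}{p[x(t-1)\mid x(t)]}
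=\frac1T\sum_{t=1}^T\sum_{i=1}^N[x_i(t+1)-x_i(t-1)]\,g_i(t). \tag{3}
$$

As $T\to\infty$ it converges almost surely to the stationary entropy production rate. More generally, let $\varphi:\{\pm1\}^3\times\mathbb R\to\mathbb R$ be continuous with at most linear growth, and put

$$
\bar\varphi=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\varphi\big(x_i(t-1),x_i(t),x_i(t+1),g_i(t)\big). \tag{4}
$$

The sum includes the hidden sites. Examples are $\Sigma_T/N$, the log-likelihood of the complete trajectory per spin and step, and any bounded continuous statistic of the local fields.

**Theorem 1.** *Fix $\rho,\lambda,\varepsilon>0$ and $\varphi$. There are constants $\alpha,N_0$ and a randomized estimator $\hat\varphi$, using only the data, such that*

$$
\Pr\big[\,|\hat\varphi-\bar\varphi|>\varepsilon\,\big]\le\varepsilon
$$

*for all $N\ge N_0$, all $T\ge\alpha N$, every $(J,h)$ satisfying Eq. (2), and every initial state. Its running time is polynomial in $N$ and $T$. In particular, $\Sigma_T$ can be estimated to within $\varepsilon N$.*

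**Theorem 2.** *With $T\ge\alpha N\log N$, the same conclusion holds for*

$$
\mu_1=\frac1N\sum_{i\ne j}J_{ij}^2,\qquad \mu_2=\frac1N\sum_{i\ne j}J_{ij}J_{ji}.
$$

Probabilities refer to the trajectory, the set $V$, and the estimator's own randomness. In the proofs it suffices to obtain a fixed multiple of $\varepsilon$. Constants denoted by $C$ never depend on $N$, $T$ or the network.

## III. Reconstruction of the fields

In this section we allow ourselves to use all the spins.

Give $\mathbb R^T$ the inner product $\langle u,v\rangle=T^{-1}\sum_tu(t)v(t)$, with norm $|u|$. The record $x_j=(x_j(t))_{t=1}^T$ is then a unit vector. Write $y_j(t)=x_j(t+1)$. Set $x_0=\sqrt N\,\mathbf 1$ and $J_{i0}=h_i/\sqrt N$, so that $g_i=\sum_{j=0}^NJ_{ij}x_j$.

At strong coupling the covariance of the records can have eigenvalues of order $N$. To control them, let $U$ contain each site independently with probability $\rho/3$. We will later take $U\subset V$. Define the operator

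$$
S=\Big(I+\sum_{j\in U\cup\{0\}}x_jx_j^*\Big)^{-1},\qquad 0\le S\le I.
$$

**Lemma 1.** *There is $\Lambda=\Lambda(\rho,\varepsilon)$ such that, for any trajectory, with probability at least $1-\varepsilon$ over $U$ there exist $d_1,\dots,d_N>0$ with*

$$
\sum_jd_j^2\le\Lambda N,\qquad \sum_{j=1}^N\frac{\langle x_j,u\rangle^2}{d_j}\le\langle u,S^{-1}u\rangle\quad\text{for all }u. \tag{5}
$$

The proof is in Appendix A. The weights $d_j$ are used only in the analysis.

A *field array* $G=(G_i)_{i\in U}$ has rows in $\mathbb R^T$ and norm $\|G\|^2=N^{-1}\sum_i|G_i|^2$. Operators on $\mathbb R^T$ act on each row. We regard $g$ and $y$ as field arrays. A *column array* $W=(W_j)_{j=1}^N$ has columns in Euclidean $\mathbb R^U$ and norm $\|W\|^2=N^{-1}\sum_j|W_j|^2$. Put

$$
(Wx)_i=\sum_{j=1}^NW_{ij}x_j,\qquad (BR)_j=(\langle R_i,Sx_j\rangle)_{i\in U},\qquad B^*W=S\,Wx.
$$

Equation (5) and its dual give

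$$
\frac1N\sum_j\frac{|(BR)_j|^2}{d_j}\le\|R\|^2,\qquad
\|B^*W\|^2\le\|S^{1/2}Wx\|^2\le\frac1N\sum_jd_j|W_j|^2. \tag{6}
$$

For $0<s_0<s_1$, define a map of columns by

$$
\Psi(a)=\lambda a\int_{s_0}^{s_1}(\pi s)^{-1/2}e^{-s|a|^2}ds. \tag{7}
$$

The integral over $(0,\infty)$ equals $1/|a|$, so $\Psi$ is a smoothed version of $\lambda a/|a|$ and $|\Psi|\le\lambda$. Starting from $G_0=0$, we run the following Frank–Wolfe iteration [19]:

$$
\begin{aligned}
G_{k+1}&=(1-\eta)G_k+\eta P(R_k),\qquad R_k=y-\tanh G_k,\\
P(R)&=\beta(I-S)R+B^*\Psi(BR).
\end{aligned} \tag{8}
$$

**Proposition 1.** *For every $\kappa>0$ there are $s_0,s_1,\beta,\eta,k,\alpha,N_0$, depending only on $\kappa,\rho,\lambda,\varepsilon$, such that for $N\ge N_0$ and $T\ge\alpha N$, with probability at least $1-2\varepsilon$, Eq. (5) holds and*

$$
\|\tanh G_k-\tanh g\|^2\le8\kappa.
$$

*Proof.* Assume Eq. (5). We first arrange that

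$$
\langle R,P(R)\rangle\ge\langle R,g\rangle-\kappa\qquad\text{whenever }\|R\|\le2. \tag{9}
$$

Write $A=BR$ and $J_j=(J_{ij})_{i\in U}$. Then

$$
\begin{aligned}
\langle R,P(R)\rangle&=\beta\langle R,(I-S)R\rangle+\frac1N\sum_jA_j\cdot\Psi(A_j),\\
\langle R,g\rangle&=\langle(I-S)R,g\rangle+\langle R,hS\mathbf 1\rangle+\frac1N\sum_jA_j\cdot J_j.
\end{aligned}
$$

In the second line, the first term is at most $\beta\langle R,(I-S)R\rangle+\lambda^2/\beta$, since $\|g\|\le2\lambda$. The second is at most $2\lambda/\sqrt N$, since $|S\mathbf 1|^2\le1/N$.

For the third term, let $E=\{j:|A_j|>b\}$. Cauchy–Schwarz and Eq. (6) give $\sum_j|A_j|\le2\Lambda^{1/4}N$, so $|E|\le2\Lambda^{1/4}N/b$. By the spectral norm bound, the sites in $E$ contribute

$$
\Big\langle SR,\sum_{j\in E}J_jx_j\Big\rangle\le2\lambda\sqrt{|E|/N}.
$$

Choose $\beta,N_0,b$ so that each of these three errors is at most $\kappa/4$. Then choose $s_0,s_1$ so that $a\cdot\Psi(a)\ge\lambda|a|-\kappa/4$ for $|a|\le b$. As $|J_j|\le\lambda$ and $a\cdot\Psi(a)\ge0$ everywhere, Eq. (9) follows.

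The loss

$$
\mathcal L(G)=\frac1{NT}\sum_{i\in U,\,t}\big[\log2\cosh G_i(t)-y_i(t)G_i(t)\big]
$$

is nonnegative and convex, and its gradient $\tanh G-y$ is 1-Lipschitz. Both $\|P(R_k)\|$ and $\|G_k\|$ are at most $C_P=2\beta+\lambda\Lambda^{1/4}$. Hence $e_k=\mathcal L(G_k)-\mathcal L(g)$ satisfies

$$
e_{k+1}\le e_k-\eta\langle R_k,P(R_k)-G_k\rangle+2\eta^2C_P^2\le(1-\eta)e_k+\eta\kappa+2\eta^2C_P^2.
$$

Since $e_0\le\log2$, taking $\eta$ small and then $k$ large gives $e_k\le3\kappa$.

It remains to exclude overfitting. With $\xi=y-\tanh g$, convexity and the Lipschitz gradient give

$$
\tfrac12\|\tanh G_k-\tanh g\|^2\le e_k+\langle\xi,G_k-g\rangle. \tag{10}
$$

We have $(I-S)u=\sum_{j\in U\cup\{0\}}\langle x_j,Su\rangle x_j$, and the squares of these coefficients sum to at most $\langle u,Su\rangle$. Also $P(R)=Wx+(I-S)(\beta R-Wx)$ with $W=\Psi(BR)$. By Eq. (6), therefore,

$$
(G_k-g)_i=\sum_{j=0}^NM_{ij}x_j,\qquad\sum_{i,j}M_{ij}^2\le CN. \tag{11}
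$$

Each $\langle\xi_i,x_j\rangle$ is an average of martingale differences, so $\mathbb E\sum_{i=1}^N\sum_{j=0}^N\langle\xi_i,x_j\rangle^2\le2N^2/T$. By Cauchy–Schwarz and Markov's inequality, the last term of Eq. (10) is at most $C\sqrt{N/(\varepsilon T)}$ outside an event of probability $\varepsilon$. This is below $\kappa$ for large $\alpha$. ∎

## IV. Sampling corrections

The map $P$ sums over all sites, including the hidden ones. We now simulate it from a sample. Fix a trajectory and a set $U$ satisfying Eq. (5). All bounds and limits below are uniform over these choices.

Give the sites independent, identically distributed *marks* $\omega_j$ from a finite set containing a blank symbol. The *cost* is the probability of a nonblank mark. An *estimator* is a random array $F(\omega)$ computed from the marks and from the records of sites that are in $U$ or are nonblank. Write $\|F\|_2^2=\mathbb E\|F\|^2$. The *items* of a field array are its scalar entries, and those of a column array are its columns. In either case $\|F\|^2$ is a weighted sum over items, with total weight at most one.

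The noise in an estimator will not be small, but it will be spread over many directions. To express this, let $\omega'$ be an independent copy of $\omega$, and let $\omega^{(j)}$ be $\omega$ with its $j$th mark replaced by $\omega'_j$. Set $\nabla_jF=F(\omega)-F(\omega^{(j)})$ and

$$
\delta(F)^2=\mathbb E\sup_{a\in\mathbb R^N,\,|a|\le1}\Big\|\sum_ja_j\nabla_jF\Big\|^2,\qquad
\nu(F)=\inf_{F'}\big[\|F-F'\|_2+\delta(F')\big].
$$

Here $F'$ ranges over all array-valued functions of the marks. Both quantities are seminorms. We call $F$ *diffuse* if $\nu(F)\to0$ as $N\to\infty$. Two facts will be used.

**(D1)** For a fixed array $A$, the Efron–Stein inequality gives $\operatorname{Var}\langle A,F\rangle\le\|A\|^2\nu(F)^2$.

**(D2)** If the pairs $(\omega_j,\tilde\omega_j)$ are independent across sites, passing from $F(\omega)$ to $\mathbb E[F\mid\tilde\omega]$ increases neither $\delta$ nor $\nu$. Indeed, the new differences are conditional expectations of the old ones given $(\tilde\omega,\tilde\omega')$, and Jensen's inequality applies.

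An array $A$ is *accessible* if, for every $\gamma>0$, there is a diffuse estimator $F$ of cost at most $\gamma$ such that

$$
\|\mathbb EF-A\|\le\gamma,\qquad\|F\|_2\le C(\gamma).
$$

The law of its marks must not depend on $N$, $T$ or the records.

A map $\psi$ between Euclidean spaces is *$K$-regular* if it and its first two derivatives are bounded by $K$, and if, for each unit vector $u$, the function $u\cdot\psi$ is the Fourier transform of a measure of total variation at most $K$. Smooth compactly supported scalar functions are regular. For a standard Gaussian vector $Z$,

$$
(u\cdot a)e^{-s|a|^2}=(2s)^{-1/2}\,\mathbb E\big[(u\cdot Z)\sin(\sqrt{2s}\,Z\cdot a)\big].
$$

Thus $a\mapsto ae^{-s|a|^2}$ and the map $\Psi$ are regular, with constants independent of dimension.

**Lemma 2.** *Fix $K$, $0<c<1/9$ and $0<\gamma<1$. There are a constant $C$ and a law of new marks, of cost at most $9c$, with the following property. For every $K$-regular $\psi$ and every vector-valued function $F$ of marks of cost $c$, there is a function $F^\psi$ of the new marks such that:*

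*(i) It is computed from values of $F$ at configurations that are blank wherever the new marks are blank.*

*(ii) We have $|F^\psi|\le C$, $|\mathbb EF^\psi|\le\sup|\psi|+1$, and*

$$
|\mathbb EF^\psi-\psi(\mathbb EF)|\le\gamma(1+\|F\|_2).
$$

*(iii) Applied item by item to a diffuse array with bounded second moment, the construction gives a diffuse array. Its approximants $F'$ may be chosen with all items bounded by $C$.*

The proof is in Appendices B and C.

**Proposition 2.** *For each fixed $k$ and bounded Lipschitz function $f$, the arrays $G_k$ and $f(G_k)$ are accessible.*

*Proof.* Accessibility is preserved by sums, using independent marks, and by known linear maps of bounded norm.

It is also preserved by applying a regular map to each item. First choose the input estimator with small cost and bias. Its second moment is then bounded, and we choose $\gamma$ in Lemma 2 accordingly. The same holds for a bounded Lipschitz scalar function $f$, since for every $\gamma>0$ there is a regular $\psi$ with $|f(a)-\psi(a)|\le\gamma(1+|a|)$.

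By Eq. (8), it remains to show that $B^*\Psi(BR)$ is accessible when $R$ is. Let $\hat R$ be an estimator of $R$ of cost $c$. Take fresh independent weights $z_j$, equal to $1/c$ with probability $c$ and zero otherwise. Define

$$
\hat W_j=\big((B\hat R)_j\big)^\Psi,\qquad F=B^*(z\hat W). \tag{12}
$$

Column $j$ requires the record $x_j$, but is used only if $z_j\ne0$. So $F$ is an estimator of cost at most $10c$. Its norm is bounded by Eq. (6), and $\mathbb EF=B^*\mathbb E\hat W$.

*Bias.* Call $j$ heavy if $d_j>\Delta$, and light otherwise. The heavy weights sum to at most $\Lambda N/\Delta$. By Eq. (6), the squared bias is at most

$$
\frac1N\sum_jd_j\,|\mathbb E\hat W_j-\Psi((BR)_j)|^2.
$$

Heavy sites contribute at most $(2\lambda+1)^2\Lambda/\Delta$. On light sites, $B$ has norm at most $\sqrt\Delta$. Their contribution is therefore at most

$$
\Delta\Big[\gamma\big(1+\sqrt\Delta\,\|\hat R\|_2\big)+K\sqrt\Delta\,\|\mathbb E\hat R-R\|\Big]^2.
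$$

Choosing $\Delta$, then $\hat R$, then $\gamma$ makes the bias as small as we wish.

*Diffuseness.* Keep this estimator fixed and let $\Delta$ be arbitrary again. The heavy part of $F$ has norm at most $(C/c)\sqrt{\Lambda/\Delta}$. On the light sites, $B\hat R$ is diffuse with bounded second moment. Lemma 2 gives a column array $W'$ on these sites with $|W'_j|\le C$, $\|\hat W-W'\|_2\to0$ and $\delta(W')\to0$. Now

$$
\nabla_jB^*(zW')=B^*(z\nabla_jW')+(z_j-z'_j)\,W'_j(\omega^{(j)})\,Sx_j.
$$

Using Eq. (6) on both terms,

$$
\delta\big(B^*(zW')\big)\le\frac{\sqrt\Delta}{c}\Big[\delta(W')+\frac C{\sqrt N}\Big]\longrightarrow0.
$$

Replacing $W'$ by $\hat W$ on the light sites changes the array by $o(1)$ in $\|\cdot\|_2$. Letting $N\to\infty$ and then $\Delta\to\infty$ proves $\nu(F)\to0$. ∎

*Proof of Theorem 1.* Clipping the fields to $[-H,H]$ changes $\bar\varphi$ by $O(1/H)$, because their mean square is bounded. The clipped function is continuous in $\tanh g\in[-1,1]$, and can be uniformly approximated by a Lipschitz one. We may thus assume that $\varphi=f_s(\tanh g)$, where $s\in\{\pm1\}^3$ is the spin pattern and each $f_s$ is bounded and Lipschitz.

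Let $A_s$ be the known field array indicating where pattern $s$ occurs. Chebyshev's inequality over $U$ shows that

$$
\frac3\rho\sum_s\langle A_s,f_s(\tanh g)\rangle-\bar\varphi\longrightarrow0
$$

in probability. By Proposition 1, we may replace $g$ by $G_k$ with arbitrarily small error. By Proposition 2, we may then replace $f_s(\tanh G_k)$ by an estimator of arbitrarily small bias, with total cost at most $\rho/3$. By (D1), the variance of the resulting scalar $\hat\varphi$, given the trajectory and $U$, tends to zero.

A site is in $U$ or nonblank with probability less than $\rho$. We can therefore generate $U$ and the marks, with their correct joint law, by randomizing within $V$ and leaving every hidden site blank and outside $U$. Thus $\hat\varphi$ uses only the data.

For the running time, every item in the construction is bounded by a polynomial in $N$ and $T$. Each stage is a function, with polynomial Lipschitz constant, of polynomially many averages of the preceding estimator over marks (Appendix B). Monte Carlo sampling evaluates these averages to any inverse polynomial accuracy in polynomial time, and the number of stages is constant. ∎

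To summarize, the estimator runs the complete-data iteration (8), with each sum over sites replaced by a weighted sum over observed sites, and each nonlinearity replaced by its corrected version from Lemma 2.

## V. Coupling statistics and an example

*Proof of Theorem 2.* For $j\notin U\cup\{0\}$, the coefficient of $x_j$ in $G_k$ is the $j$th column of

$$
W=\sum_{l<k}\eta(1-\eta)^{k-1-l}\,\Psi(BR_l).
$$

These columns have norm at most $\lambda$, and $M_j=W_j-J_j$ in Eq. (11). We show that accurate fields force accurate coefficients.

Fix $H$ and let $I_t=\{j\ge1:|g_j(t-1)|\le H\}$. For fixed $a\in\mathbb R^{N+1}$, put $Z_t=\sum_{j=0}^Na_jx_j(t)$ and $r_t=\sum_{j\in I_t}a_j^2$. Given the past, obtain $Z'_t$ by resampling the spins in $I_t$. The second moment of $Z_t-Z'_t$ is at least $2r_t/\cosh^2H$, and its fourth moment is at most $48r_t^2$. The Paley–Zygmund and triangle inequalities give

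$$
\mathbb E[\min(1,|Z_t|)\mid\text{past}]\ge c_H\min(1,r_t),\qquad c_H>0.
$$

Apply Azuma's inequality on a $1/N$-net of the ball $|a|\le N$. For any $\gamma>0$, if $\alpha$ is large and $T\ge\alpha N\log N$, then with probability tending to one,

$$
\frac1T\sum_t\min(1,|Z_t|)\ge\frac{c_H}T\sum_t\min(1,r_t)-\gamma\qquad\text{for all }|a|\le N. \tag{13}
$$

Call $j$ active if it lies in $I_t$ at least half the time. At most $8\lambda^2N/H^2$ sites are inactive. By concavity, the time average of $\min(1,r_t)$ is at least $\frac12\min(1,\sum_{j\text{ active}}a_j^2)$. Applying Eq. (13) to the rows of $M$ gives

$$
\frac1N\sum_{i\in U}\min\Big(1,\sum_{j\notin U\cup\{0\}}M_{ij}^2\Big)
\le\frac{32\lambda^4}{H^2}+\frac2{c_H}\Big[\gamma+\frac1{NT}\sum_{i\in U,\,t}\min\big(1,|(G_k-g)_i(t)|\big)\Big]. \tag{14}
$$

The last average tends to zero with $\kappa$, by Proposition 1 and $\|g\|\le2\lambda$. Choosing $H$, then $\gamma$ and $\kappa$, makes the right side arbitrarily small.

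Take an independent copy $U'$ of $U$, also inside $V$, and treat its records as known. Put $U_1=U\setminus U'$ and $U_2=U'\setminus U$. The proof of Proposition 2, without the final application of $B^*$, shows that the block $W_{U_1U_2}$ is accessible in the Frobenius norm divided by $\sqrt N$.

Regard its rows as items and apply the regular map $\psi_b(a)=ae^{-|a|^2/b^2}$. This map is 1-Lipschitz, is bounded by $b$, and moves each row of $J_{U_1U_2}$ by at most $\lambda^3/b^2$. Taking $b$ large and then making Eq. (14) small, we obtain an accessible array arbitrarily close to $J_{U_1U_2}$. Exchanging $U$ and $U'$ does the same for $J_{U_2U_1}$.

The inner product of two independent diffuse estimators with bounded second moments has vanishing variance, by (D1) applied to each in turn. We can therefore estimate

$$
\frac1N\sum_{i\in U_1,\,j\in U_2}J_{ij}^2,\qquad\frac1N\sum_{i\in U_1,\,j\in U_2}J_{ij}J_{ji}.
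$$

Their means are $(\rho/3)^2(1-\rho/3)^2$ times $\mu_1$ and $\mu_2$. Changing the membership of one site changes either sum by at most $2\lambda^2/N$, so their variances are $O(1/N)$. ∎

A simple example shows what the assumptions do. Divide the spins into pairs, let the first spin of each pair drive the second with coupling $\lambda$, and set all other parameters to zero. Start from a uniform state. The entropy production rate is $(N/2)\lambda\tanh\lambda$, while each spin alone is a sequence of fair coin tosses.

Only pairs lying wholly in $V$ contribute to the relative entropy rate between the observed process and its reversal. On average, that rate is exactly $\rho^2$ times the total.

If $V$ contains no complete pair, the data have the same law as for $J=0$. This can happen for a deterministic half of the sites, so random sampling cannot simply be dropped. It also happens with high probability when $\rho=o(N^{-1/2})$. Finally, a single pair with coupling $N$ produces entropy at rate about $N$ and goes undetected with probability $1-\rho^2$. Some bound on the couplings is thus necessary.

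## VI. Discussions

Under Eq. (2), any fixed random fraction of a large synchronous Ising network determines its entropy production per spin. Since no mixing is used, the statement also applies during aging or within a metastable state. What is estimated is the entropy production along the recorded trajectory. Identifying it with the stationary rate requires a recording long enough for that rate to be reached.

Theorem 2 bears on the proposal in Ref. [4] to average over the hidden-to-hidden couplings. Because $V$ is random, that block has asymptotically the same mean square and reciprocity per off-diagonal entry as the whole matrix. These are the parameters of the usual centered Gaussian prior, and they can be learned from the observed spins without reconstructing the block.

We do not recover individual couplings or hidden trajectories. The constants, including the exponent in the running time, deteriorate at each use of Lemma 2, and we do not propose the estimator for practical use. Two questions remain open: whether a practical estimator has the same guarantee, and how quickly $\rho$ may decrease with $N$.

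## Appendix A: Preconditioning

Here we prove Lemma 1. We use the little Grothendieck theorem in its factorization form [20]: if finitely many linear functionals on a Hilbert space satisfy $\sum_j|\ell_j(u)|\le M|u|$, there is a probability vector $(\pi_j)$ such that $\sum_j\ell_j(u)^2/\pi_j\le2M^2|u|^2$. Its use to select well-conditioned columns follows Ref. [21].

Let $U^1,U^2,\dots$ be independent random sets of densities $\rho_l=2^{-l}\rho/3$, coupled so that their union lies in $U$. Put

$$
|u|_l^2=|u|^2+\sum_{j\in U^l}\langle x_j,u\rangle^2\le\langle u,S^{-1}u\rangle.
$$

Start with $E_1=\{1,\dots,N\}$, and suppose that $E_l$ is determined by $U^1,\dots,U^{l-1}$. Conditionally on these sets, symmetrization and the contraction principle [22] give

$$
\mathbb E\sup_{|u|\le1}\sum_{j\in E_l}\Big(1-\frac{1_{U^l}(j)}{\rho_l}\Big)|\langle x_j,u\rangle|
\le\frac2{\rho_l}\,\mathbb E\Big|\sum_{j\in E_l\cap U^l}\pm x_j\Big|\le2\sqrt{|E_l|/\rho_l},
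$$

where the signs are independent and uniform.

Let $M_l$ be the least constant with $\sum_{j\in E_l}|\langle x_j,u\rangle|\le M_l|u|_l$. Applying Cauchy–Schwarz to the sampled terms shows that its conditional mean is at most $3\sqrt{|E_l|/\rho_l}$. By Markov's inequality, with probability at least $1-\varepsilon$,

$$
M_l^2\le\frac{27\cdot8^l}{\rho\varepsilon^2}\,|E_l|\qquad\text{for all }l.
$$

Apply the factorization theorem with the norm $|\cdot|_l$, and let $E_{l+1}=\{j\in E_l:\pi_j>2^9/|E_l|\}$. Then $|E_{l+1}|<2^{-9}|E_l|$, so the procedure ends. On the event above,

$$
\sum_{j\in E_l\setminus E_{l+1}}\langle x_j,u\rangle^2\le C8^l|u|_l^2.
$$

Set $d_j=C16^l$ on $E_l\setminus E_{l+1}$. Summing over $l$ gives the second inequality in Eq. (5). The first follows from $\sum_jd_j^2\le C^2N\sum_l256^l\,512^{1-l}$. ∎

## Appendix B: Corrections to the bias

Here we prove parts (i) and (ii) of Lemma 2.

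*Taylor expansion.* Let $\chi_j$ indicate that the old mark at $j$ is nonblank. Replace $F$ by $\mathbb E[F\mid\chi]$. This preserves its mean and increases neither $\|F\|_2$ nor $\nu(F)$.

Let $\bar F(q)$ be the mean of $F$ when the $\chi_j$ are independent with means $q_j$. This is a multilinear polynomial. Write

$$
\bar F(c\mathbf 1+Y)=\sum_{n\ge0}F_n(Y),
$$

where $F_n$ is homogeneous of degree $n$ and $F_0=\mathbb EF$. If $Y$ has independent centered coordinates of variance $rc(1-c)$, distinct monomials are orthogonal, and

$$
\|F_n(Y)\|_2^2\le r^n\|F\|_2^2. \tag{B1}
$$

Let the $v_j$ be independent Bernoulli variables of mean $8c$. For $Y=v/8-c\mathbf 1$ we have $r\le1/8$. For $z^1,\dots,z^D\in\mathbb R^N$, define

$$
p(z^1,\dots,z^D)=\sum_{l=0}^D\frac1{l!}\,d^l\bar F(v/8)\big[cz^1-v/8,\dots,cz^l-v/8\big]. \tag{B2}
$$

This expression is affine in each $z^a$. It evaluates $F$ only on subsets of the union of the supports of $v,z^1,\dots,z^D$. Expanding the derivatives expresses it through $O(N^D)$ values of $\bar F$ on $[0,1]^N$.

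When every $z^a=\mathbf 1$, the coefficient of $F_n(Y)$ in $p$ is $\sum_{l\le D}(-1)^l\binom nl$. It equals one for $n=0$, vanishes for $1\le n\le D$, and has modulus at most $2^n$. By Eq. (B1),

$$
\|p(\mathbf 1,\dots,\mathbf 1)-\mathbb EF\|_2^2\le2^{-D}\|F\|_2^2. \tag{B3}
$$

Fix $D\ge1$ with $K2^{-D/2}\le\gamma/2$.

*Random weights.* Take an integer $m\ge2D/c$. For $\tau\in[0,1]$, let $z^a_j(\tau)$ be independent across $a$ and $j$, with law

$$
(1-\tau)\delta_1+\tau\Big[\Big(1-\frac1m\Big)\delta_0+\frac1m\delta_m\Big].
$$

The mean is one and the variance is $\tau(m-1)$. Couple the different values of $\tau$ through a uniform variable $u_j^a$ and a Bernoulli variable $b_j^a$ of mean $1/m$: the weight is $1$ if $u_j^a>\tau$, and $mb_j^a$ otherwise. With probability at least $1-2D/m\ge1-c$, all weights at a given site vanish for every $\tau$ in $\mathcal I=(1-1/m,1)$.

Let $p_n$ be the contribution of $F_n$ to $p$ at these weights, with possibly different parameters $\tau_a$. Differentiating a monomial of degree $n\ge1$ at most $D$ times produces at most $(D+1)n^D$ terms. Each term is a product of independent centered variables, one for each site of the monomial, and all but at most $D$ of them are coordinates of $Y$. Different monomials remain orthogonal. Hence

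$$
\|p_n\|_2\le C(1+n)^D8^{-n/2}\|F\|_2. \tag{B4}
$$

Now take all $\tau_a=\tau_0$. Given $v$, expand $p$ in the centered vectors $z^a-\mathbf 1$. The terms are orthogonal, and each nonconstant term has at most $\tau_0$ times the second moment it has at $\tau_0=1$. By Eq. (B4),

$$
\|p(z(\tau_0))-p(\mathbf 1,\dots,\mathbf 1)\|_2^2\le C\tau_0\|F\|_2^2.
$$

Together with Eq. (B3), this lets us fix $\tau_0\in(0,1)$ so that

$$
|\mathbb E\psi(p(z(\tau_0)))-\psi(\mathbb EF)|\le\gamma\|F\|_2. \tag{B5}
$$

*Analytic continuation.* The weights at $\tau_0$ involve almost all sites. We reach them by extrapolating from $\mathcal I$.

For real $\theta_1,\dots,\theta_N$,

$$
\mathbb E\,e^{i\sum_j\theta_jz_j(\tau)}=e^{i\sum_j\theta_j}\prod_j[1-\tau w(\theta_j)],\qquad w(\theta)=1-\mathbb Ee^{i\theta\zeta}, \tag{B6}
$$

where $\zeta=m-1$ with probability $1/m$ and $\zeta=-1$ otherwise. Since $|1-w|\le1$, we have $|w|^2\le2\operatorname{Re}w$. For $|\theta|\le\pi$, using $\mathbb E\zeta=0$,

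$$
|\operatorname{Im}w|\le\frac{(m-1)\theta^2}2,\qquad\operatorname{Re}w\ge\Big(1-\frac1m\Big)\frac{2\theta^2}{\pi^2}.
$$

By periodicity, $|\operatorname{Im}w|\le3m\operatorname{Re}w$ for all $\theta$. Thus, for complex $\tau$,

$$
|1-\tau w|^2\le1-2\operatorname{Re}w\,\big(\operatorname{Re}\tau-3m|\operatorname{Im}\tau|-|\tau|^2\big).
$$

The polynomial (B6) is therefore bounded by one on the convex open set

$$
\Omega=\{\tau:\operatorname{Re}\tau>3m|\operatorname{Im}\tau|+|\tau|^2\}\supset(0,1),
$$

whatever the number and size of the $\theta_j$.

For a unit vector $u$, put $\Phi(\tau_1,\dots,\tau_D)=u\cdot\mathbb E\psi(p(z^1(\tau_1),\dots,z^D(\tau_D)))$. The map $p$ is affine in each argument and $u\cdot\psi$ is a Fourier transform. Consequently, $\Phi$ is holomorphic and bounded by $K$ in any one variable on $\Omega$, when the others lie in $[0,1]$.

For every $\gamma'>0$ there are finitely many nodes $\tau^{(l)}\in\mathcal I$ and coefficients $c_l$ such that

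$$
\Big|f(\tau_0)-\sum_lc_lf(\tau^{(l)})\Big|\le\gamma'\sup_\Omega|f| \tag{B7}
$$

for all bounded holomorphic $f$ on $\Omega$. To see this, take a sequence of nodes dense in $\mathcal I$. By Montel's theorem and the identity theorem, evaluation at $\tau_0$ has norm at most $\gamma'$ on the functions vanishing at sufficiently many of them. Extend this restricted functional by Hahn–Banach. It differs from evaluation at $\tau_0$ by a linear combination of evaluations at the nodes, which is Eq. (B7). Since $\Phi$ is real at real arguments, we may use the real parts of the $c_l$.

Apply Eq. (B7) to the $D$ variables in turn. At each stage choose $\gamma'$ small enough to absorb the coefficients already introduced. This gives a finite sum

$$
F^\psi=\sum_lc_l\,\psi\Big(p\big(z^1(\tau_1^{(l)}),\dots,z^D(\tau_D^{(l)})\big)\Big),\qquad\tau_a^{(l)}\in\mathcal I, \tag{B8}
$$

whose mean is within $\gamma$ of $\mathbb E\psi(p(z(\tau_0)))$. Its nodes and coefficients depend only on $K,c,\gamma$. With Eq. (B5), this proves (ii) for $C=K\sum_l|c_l|$.

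The new mark at $j$ consists of $v_j$ and the finitely many weights used in Eq. (B8), and is blank when they all vanish. Its cost is at most $9c$, and (i) follows from Eq. (B2). ∎

## Appendix C: Fluctuations of the corrected estimator

Here we prove part (iii) of Lemma 2. Let $F$ be a diffuse array with bounded second moment. It suffices to treat one term $\psi(p)$ of Eq. (B8), using approximants whose items are bounded by $K$.

*Each $p_n$ is diffuse.* By polynomial interpolation, $p_n$ is a fixed finite linear combination of terms $F_n(Y')$. Here $Y'_j$ is a bounded centered function of the new mark at $j$. For small $s$, the array $\bar F(c\mathbf 1+sY')$ is a conditional expectation of $F$ of the kind in (D2), and is therefore diffuse. By Eq. (B1),

$$
\Big\|F_n(Y')-\frac1{n!\,s^n}\sum_{r=0}^n(-1)^{n-r}\binom nr\bar F(c\mathbf 1+rsY')\Big\|_2\le C_ns\|F\|_2
$$

for small $s$. Letting $N\to\infty$ and then $s\to0$ gives $\nu(p_n)\to0$.

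*For bounded degree, $\nu$ controls $\delta$.* Let $\mathcal T_s$ resample each mark with probability $1-s$ and average. It multiplies the degree-$n$ Hoeffding component $f^{=n}$ by $s^n$. For every array $f$,

$$
\delta(f)^2\le\sum_j\|\nabla_jf\|_2^2=2\sum_nn\|f^{=n}\|_2^2.
$$

Hence $\delta(\mathcal T_sf)\le\|f\|_2$ for $s\le1/2$. Combining this with (D2) gives $\delta(\mathcal T_sf)\le\nu(f)$. If $f$ has degree at most $L$, it is a fixed linear combination of $\mathcal T_sf$ at $L+1$ such values of $s$. So $\delta(f)\le C_L\nu(f)$. In particular, $f=\sum_{n\le L}p_n$ satisfies $\delta(f)\to0$.

*The nonlinearity.* By Eq. (B4), $\|\psi(p)-\psi(f)\|_2$ is uniformly small for large $L$. Discard the items at which $\mathbb E|f|^2>H$. Their total weight is $O(1/H)$ and $\psi$ is bounded, so setting $\psi(f)$ to zero there causes another small error. It remains to show that $\delta(\psi(f))\to0$ on the retained items, for fixed $L$ and $H$.

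At each item,

$$
\nabla_j\psi(f)=d\psi(f)\nabla_jf+e_j,\qquad|e_j|\le K|\nabla_jf|^2.
$$

The first term contributes at most $K\delta(f)$. For the second, put $q=\sum_j|\nabla_jf|^2$. If $|a|\le1$, Cauchy–Schwarz gives, for every $b>0$,

$$
\Big|\sum_ja_je_j\Big|^2\le K^2q\sum_ja_j^2|\nabla_jf|^2\le K^2b\sum_ja_j^2|\nabla_jf|^2+\frac{K^2q^3}b. \tag{C1}
$$

The vector $(\nabla_jf)_j$ has degree at most $L$ in the independent pairs $(\omega_j,\omega'_j)$, and $\mathbb Eq\le2LH$. For polynomials of bounded degree in independent variables with a fixed finite law, hypercontractivity bounds the $L^6$ norm by a constant times the $L^2$ norm [23]. Minkowski's inequality extends this to Euclidean vectors. Therefore $\mathbb Eq^3\le C_{L,H}$.

Sum Eq. (C1) over the retained items, take the supremum over $a$, and average over the marks. Since $\mathbb E\max_j\|\nabla_jf\|^2\le\delta(f)^2$, the result is at most

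$$
K^2b\,\delta(f)^2+K^2C_{L,H}/b.
$$

Letting $N\to\infty$ and then $b\to\infty$ completes the proof. ∎
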